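\documentclass[aps,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}
\usepackage{times}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\median}{median}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Negative Representation and Separability in Multi-Issue Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{An opinion is negatively represented when changing it pushes the outcome of an election the other way~\cite{SB}. On a single left-right axis, a standard model of two-candidate competition avoids this failure whenever voter preferences are concave. Here we ask what it takes to avoid it when there are two or more issues. We consider all anonymous, translationally invariant elections that are \textit{consistent}, meaning that two electorates that choose the same outcome separately also choose it together, and that \textit{respect consensus}, meaning that the outcome approaches an opinion held by nearly everyone. No voting model or smoothness is assumed. We prove that if such an election has no negative representation, then either it decides the issues separately along fixed perpendicular axes (up to the breaking of ties), or a single citizen can move the outcome of any electorate arbitrarily far. If it always elects an opinion held by a majority, it must select a median along each axis. We also find all such elections that treat every direction alike. The scale-invariant ones minimize the sum of the $p$th powers of the distances to the citizens, with $4-2\sqrt2\le p\le4+2\sqrt2$. With several issues, concave preferences are therefore not enough to prevent negative representation.}

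Siegenfeld and Bar-Yam~\cite{SB} showed that unstable elections contain negatively represented opinions, and in a one-dimensional model they traced negative representation to non-concave preferences. They also extended their measure of representation to many dimensions, without determining which elections keep it nonnegative there. The first part of this paper shows that, among consistent elections, this requirement singles out a set of axes as soon as extremists have limited influence. The second part treats elections that have no preferred axes. Earlier theorems that produce such axes, most recently that of Jia~\cite{Jia}, assume strategyproofness, which is much stronger than the absence of negative representation (\cref{review}).

An \textit{electorate} is a finite sum $f=\sum_{i=1}^N\delta_{x_i}$ of opinions $x_i\in\R^n$, where $N\ge1$ is arbitrary and $n\ge2$ is fixed. An \textit{election} assigns an outcome $y[f]\in\R^n$ to every electorate and satisfies $y[\tau_cf]=y[f]+c$, where $\tau_c$ shifts all opinions by $c$. If one opinion shifts by $c$ and the outcome changes by $\delta y$, the scalar representation of~\cite{SB} is $c\cdot\delta y/|c|^2$. An election thus has \textit{no negative representation} if
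\begin{equation}
\label{mono}
c\cdot\delta y\ge0
\end{equation}
for every electorate, citizen and shift.

The model used in~\cite{SB} is the utility difference model~\cite{BD}, in which competing candidates converge on
\begin{equation}
\label{udm}
y[f]\in\argmax_y\sum_iu(y-x_i).
\end{equation}
A small example shows that concavity of $u$ no longer guarantees \cref{mono}. Take $u(z)=-|z|$, which gives median voting on a line, and place four citizens at $(\pm2,0)$, $(0,-1)$ and $(1,1)$. By the triangle inequality, the outcome is the point $(1/2,0)$ where the diagonals cross. If the last citizen moves to $(2,5)$, the outcome becomes $(1/3,0)$. She has moved right and up, and the only effect is to move the outcome left.

To see whether another mechanism could do better, we keep just two features of \cref{udm}. An election is \textit{consistent}~\cite{Smith,Young} if
\begin{equation}
\label{cons}
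y[f]=y[g]\quad\Longrightarrow\quad y[f+g]=y[f].
\end{equation}
It \textit{respects consensus} if $y[f_k]\to0$ for every sequence of electorates whose opinions lie in a common bounded set and in which the fraction of citizens with opinion $0$ tends to one. With ties broken lexicographically, \cref{udm} has both properties whenever $u$ is concave with a unique peak at $0$, or is a continuous, strictly decreasing function of distance.

We call an election \textit{issue-by-issue} if there are an orthonormal basis $e_1,\dots,e_n$ and concave functions $u_1,\dots,u_n$ on $\R$, each with a unique peak at $0$, such that in these coordinates
\begin{equation}
\label{ibi}
y_\mu[f]\in\argmax_{t\in\R}\sum_iu_\mu(t-x_{i\mu})
\end{equation}
for every $f$ and $\mu$. This definition leaves open how ties are broken.

\medskip\noindent\textbf{Result 1.} \textit{Suppose that an election is consistent, respects consensus and has no negative representation. Then it is issue-by-issue, or else every electorate $f$ satisfies}
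\begin{equation}
\label{capture}
\limsup_{|x|\to\infty}\frac{|y[f+\delta_x]|}{|x|}>0.
\end{equation}
\textit{Conversely, choosing the smallest maximizer in \cref{ibi} always gives an election with these three properties. If the $u_\mu$ have bounded slopes, then $y[N\delta_0+\delta_x]$ is bounded in $x$ for all large $N$.}
\medskip

Thus, if there is even one electorate on which a newcomer's effect grows more slowly than her distance, the opinion space splits into $n$ perpendicular issues, and the same issues serve for all electorates.

The proof has two stages. The first (\cref{limit,lipschitz,pull}) shows that the three properties force the election to be a balance of forces. There is a \textit{pull} $\psi:\R^n\to\R^n$ such that, in the large-population limit, $\int\psi(x-y[f])f(x)\,dx=0$. Where $\psi$ is differentiable, the representation matrix of~\cite{SB} is then
\begin{equation}
\label{rep}
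r(f,x)=A^{-1}D\psi(x-y),\qquad A=\int D\psi(z-y)f(z)\,dz,
\end{equation}
provided that the \textit{stiffness} $A$ of the electorate is invertible. On a line, $A$ is a positive number and cannot change the sign of $r$. With several issues, $A^{-1}$ deflects a citizen's pull toward the directions in which the electorate yields most easily.

The second stage (\cref{split}) uses distant blocs of citizens. If \cref{capture} fails, such blocs exert a pull but add almost no stiffness. They can therefore hold any group at any position relative to the outcome, so that the stiffness of that group becomes the stiffness of the whole electorate. \Cref{mono} then restricts the Jacobians of $\psi$ in pairs, and a slowly growing $\psi$ can meet these restrictions only if all of its Jacobians are diagonal in one basis.

An election is \textit{majoritarian} if it elects any opinion that is held by more than half of the citizens. Such an election respects consensus and violates \cref{capture} for $f=2\delta_0$, which leads to a characterization of median voting (\cref{med}).

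\medskip\noindent\textbf{Result 2.} \textit{If an election is consistent, is majoritarian and has no negative representation, then there is an orthonormal basis in which every coordinate of the outcome is always a median of that coordinate of the opinions.}
\medskip

We now turn to \textit{isotropic} elections, which commute with all rotations and reflections. These can be classified completely (\cref{iso}).

\medskip\noindent\textbf{Result 3.} \textit{An isotropic election is consistent, respects consensus and has no negative representation if and only if it is given by \cref{udm} with $u(z)=-\int_0^{|z|}w(s)\,ds$, where $w$ is positive and locally Lipschitz on $(0,\infty)$ and, for almost every $s$,}
\begin{equation}
\label{window}
3-2\sqrt2\;\le\;\frac{s\,w'(s)}{w(s)}\;\le\;3+2\sqrt2 .
\end{equation}
\textit{The elections in this class that also commute with dilations are exactly those with $u(z)=-|z|^p$ and $4-2\sqrt2\le p\le4+2\sqrt2$.}
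\medskip

The constants come from an angle. The Jacobian of the pull $\psi(x)=w(|x|)x/|x|$ has eigenvalue $\alpha=w'$ along $x$ and $\beta=w/|x|$ across it. Writing $\Pi_x$ for the projection onto the line through $x$,
\begin{equation}
\label{jac}
D\psi(x)\,v=\frac{\alpha+\beta}{2}\,v+\frac{\alpha-\beta}{2}\,(2\Pi_x-I)\,v .
\end{equation}
Fix a unit vector $v$ and let $x$ range over a sphere about the origin. Then $(2\Pi_x-I)v$ ranges over all unit vectors, so \cref{jac} sweeps out a sphere with center $(\alpha+\beta)v/2$ and radius $|\alpha-\beta|/2$. For $\alpha,\beta\ge0$, no two vectors on that sphere form an obtuse angle exactly when all of them lie within $45^\circ$ of $v$, that is, when
\begin{equation}
\label{angle}
\sqrt2\,|\alpha-\beta|\le\alpha+\beta .
\end{equation}
This inequality is \cref{window}.

Concavity requires only $w'\ge0$, so \cref{window} excludes many concave preferences. An example is the hyperbolic utility $-\sqrt{a^2|z|^2+b^2}$, used in~\cite{SB} to interpolate between mean and median voting. It has $sw'/w\to0$ at large $s$, and hence it produces negative representation for all $a,b>0$. Result 3 also forces a minimum amount of compromise. If two blocs have sizes in the ratio $q\ge1$, the ratio of their pulls per citizen must be $1/q$ at the outcome. By \cref{window}, the outcome then lies at least a fraction
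\begin{equation}
\frac{1}{1+q^{\,3+2\sqrt2}}
\end{equation}
of the way from the larger bloc to the smaller, with equality for $p=4-2\sqrt2$. For a 60--40 split this fraction is $8.6\%$.

These results concern whether negative representation occurs for some electorate, and they do not measure how often it occurs in practice. They do identify a source of it that is unrelated to the alienation studied in~\cite{SB}, and that reforms making voting behavior concave need not remove. Among consistent elections that respect consensus, removing it requires either deciding the issues separately or letting a sufficiently extreme citizen carry the outcome with her.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Methods}

In \cref{limit,lipschitz,pull}, the election is consistent, respects consensus and has no negative representation. We write $B_r$ for the open ball of radius $r$ about $0$. A \textit{density} is a nonzero, nonnegative, smooth function of compact support. We fix a radial density $\eta$ of mass one that is positive exactly on $B_1$, and set $\eta_\epsilon(x)=\epsilon^{-n}\eta(x/\epsilon)$. A map $F$ is \textit{monotone} if $(x-x')\cdot(F(x)-F(x'))\ge0$. For smooth $F$, this means that the symmetric part $\Sym DF$ of its Jacobian is positive semidefinite.

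\subsection{Stability and the large-population limit}
\label{limit}

We first show that for each $\rho$ there is a constant $C$, independent of $N$, such that
\begin{equation}
\label{holder}
|y[f]|\le C,\qquad |y[f]-y[f']|\le C\max_i|x_i-x_i'|^{1/2}
\end{equation}
for all electorates $f,f'$ of $N$ citizens with opinions $x_i,x_i'\in B_\rho$.

Suppose that each citizen $i$ moves by $a_ic$, where $|a_i|\le1$. Moving each citizen by a further $(1-a_i)c$ cannot decrease $c\cdot y$, and it completes a translation by $c$. Together with the same argument for $-c$, this gives
\begin{equation}
\label{along}
|c\cdot\delta y|\le|c|^2 .
\end{equation}

Since the election respects consensus, there is an integer $k$ such that $|y|\le1$ whenever all opinions have norm at most $n$ and at most a fraction $n/k$ of them are nonzero. Take $k$ copies of $f$, and introduce $kn$ vector variables $c_{j\mu}$. Let $F$ be the outcome when citizen $i$ of copy $j$ holds the opinion $\sum_\mu(x_{i\mu}/\rho)c_{j\mu}$. By consistency, $F=y[kf]=y[f]$ when each $c_{j\mu}$ is $\rho$ times the $\mu$th standard basis vector. By \cref{along}, $F$ satisfies
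\begin{equation}
\label{sep}
|(c-c')\cdot(F(c)-F(c'))|\le|c-c'|^2
\end{equation}
in each variable separately.

Assign to each variable a basis of unit vectors, in such a way that any $n$ of the $kn^2$ vectors are linearly independent. A \textit{grid point} is a choice, for each variable, of either $0$ or one of its basis vectors. At a grid point with fewer than $n$ nonzero variables, $|F|\le1$. At any other grid point, choose $n$ nonzero variables. Resetting one of them from its value $b$ to $0$ changes $b\cdot F$ by at most $1$, and these $n$ values of $b$ form a basis. Induction on the number of nonzero variables therefore bounds $F$ on the grid.

Next, if $F$ is bounded when one variable equals $0,b_1,\dots,b_n$, then for $|c|\le\rho$ \cref{sep} bounds $c\cdot F(c)$ and each $(c-b_l)\cdot F(c)$. Subtracting bounds each $b_l\cdot F(c)$, and hence $F(c)$. Applying this to one variable at a time proves the first part of \cref{holder}.

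For the second part, we may assume that $\epsilon=\max_i|x_i-x_i'|\le1$. Pass from $f$ to $f'$ one coordinate at a time. Each step changes the outcome by $G(c)-G(0)$, where $|c|=\epsilon$ and $G(c)$ is the outcome after moves $a_ic$ with fixed $|a_i|\le1$. The map $G$ satisfies \cref{sep}, and by the first part it is uniformly bounded on the closed unit ball. For every $b$ with $|b|=\sqrt\epsilon$,
\[
b\cdot(G(c)-G(0))=b\cdot(G(b)-G(0))-(b-c)\cdot(G(b)-G(c))+c\cdot(G(c)-G(b))=O(\epsilon).
\]
Hence $|G(c)-G(0)|=O(\sqrt\epsilon)$, as required.

We now pass to continuous distributions. By consistency, $y[f]$ depends only on $f/N$. Let $W_\infty$ be the distance between two probability distributions given by the least $\epsilon$ for which one can be transported onto the other with no mass moving farther than $\epsilon$. For two electorates, replicated to a common size, Birkhoff's theorem shows that it is attained by a matching of citizens. By \cref{holder}, $y$ thus extends continuously to the $W_\infty$-closure $\mathcal E$ of the normalized electorates. We include positive multiples in $\mathcal E$, with $y[\lambda g]=y[g]$.

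The class $\mathcal E$ is closed under translations and under sums of two members whose masses have a rational ratio. \Cref{cons} holds for these sums, because the approximating electorates can be translated slightly so as to have exactly equal outcomes.

Moreover, $\mathcal E$ contains every distribution $g$ with compact connected support. To see this, partition the support into finitely many cells of small diameter and positive mass, such as the Voronoi cells of a maximal separated set. The graph joining cells whose closures meet is connected. For independent samples $X_1,X_2,\dots$ from $g$, the cell frequencies converge almost surely, and once the discrepancies are small they can be corrected along a spanning tree by moving mass only between adjacent cells. The samples therefore converge in $W_\infty$, and
\begin{equation}
\label{sample}
y[g]=\lim_{N\to\infty}y\Big[\sum_{i\le N}\delta_{X_i}\Big]
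\end{equation}
almost surely and in expectation. In particular, $f*\eta_\epsilon\in\mathcal E$ for every electorate $f$, and $y[f*\eta_\epsilon]\to y[f]$.

We record two consequences of \cref{sample}. First, if $g+\chi$ and $g+\tau_c\chi$ have compact connected supports, where $g,\chi\ge0$, then coupling their samples gives
\begin{equation}
\label{bloc}
c\cdot\big(y[g+\tau_c\chi]-y[g+\chi]\big)\ge0 .
\end{equation}
Second, for fixed $r$,
\begin{equation}
\label{conc}
y[\eta_\epsilon+\theta h]\to0\quad\text{as }\epsilon,\theta\to0,
\end{equation}
uniformly over probability distributions $h$ whose support is a ball containing $B_1$ and contained in $B_r$. Indeed, moving the samples drawn from $\eta_\epsilon$ to the origin changes the outcome by $O(\sqrt\epsilon)$, and the election respects consensus. By recentering $\eta_\epsilon+\theta\eta_{r+1}$, we obtain for every $r\ge1$ a density with outcome $0$ that is positive exactly on an open ball containing $B_r$.

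\subsection{Response to small changes in the electorate}
\label{lipschitz}

Fix $R\ge4$ and $\theta>0$. Let $E$ be the separable Banach space of $C^1$ functions on $\R^n$ that vanish outside $B_R$. On the open convex set $\Omega=\{\phi\in E:\min\phi>-\theta/2\}$, define
\[
h_\phi=\theta\,1_{B_R}+\phi,\qquad Y(\phi)=y[h_\phi].
\]
In this section we show that $Y$ is Lipschitz on bounded subsets of $\Omega$.

We use the Poincar\'e and trace inequalities for the symmetric gradient~\cite{TS,Temam}. They provide a constant $C$ such that every $\varphi\in C^1(\overline B_R;\R^n)$ can be written as $\varphi(x)=Sx+b+\tilde\varphi(x)$, with $S$ antisymmetric and
\begin{equation}
\label{korn}
\int_{B_R}|\tilde\varphi|+\int_{\partial B_R}|\tilde\varphi|\le C\int_{B_R}|\Sym D\varphi| .
\end{equation}

Let $y_N(x_1,\dots,x_N)$ be the $N$-citizen election convolved with $\eta_\epsilon$ in each argument, with $\epsilon$ so small that the outcome changes by at most $1/N$ on $B_R^N$. This smoothing preserves symmetry in the arguments, translational invariance and \cref{mono}. Let $m=\int h_\phi$ and $Y_N(\phi)=\mathbb E\,y_N(X_1,\dots,X_N)$, with the $X_i$ drawn independently from $h_\phi/m$. The derivative of $Y_N$ in a direction $\zeta\in E$ is $\int\varphi\,\zeta$, where
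\[
\varphi(x)=\frac Nm\big(\mathbb E\,y_N(x,X_2,\dots,X_N)-Y_N(\phi)\big).
\]
This function is smooth and monotone, and
\begin{equation}
\label{sumrule}
\int\varphi\,h_\phi=0,\qquad\int D\varphi\;h_\phi=I .
\end{equation}
The second identity follows from translational invariance and is the sum rule of~\cite{SB}.

Since $\Sym D\varphi\ge0$ and $h_\phi\ge\theta/2$ on $B_R$, we have $\int_{B_R}|\Sym D\varphi|\le\int_{B_R}\tr D\varphi\le2n/\theta$. Thus \cref{korn} bounds $\tilde\varphi$. Integrating the sum rule by parts gives
\[
I=mS+\theta\int_{\partial B_R}\tilde\varphi\,\frac{x^T}{R}-\int_{B_R}\tilde\varphi\,\nabla\phi^T ,
\]
which bounds $S$, and the first identity in \cref{sumrule} then bounds $b$. Hence $\int_{B_R}|\varphi|$ is bounded in terms of $n$, $R$, $\theta$ and $\|\phi\|$ alone. The maps $Y_N$ are therefore uniformly Lipschitz on bounded subsets of $\Omega$, and by \cref{sample} they converge to $Y$.

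\subsection{Existence of the pull}
\label{pull}

For an $\R^n$-valued generalized function $\psi$ and a test function $\chi$, define the total pull $P(\chi)$ and the stiffness $A(\chi)$ by
\[
P(\chi)=\int\psi\,\chi,\qquad A(\chi)=\int D\psi\;\chi=-\int\psi\,\nabla\chi^T .
\]
Note that $A(\tau_x\chi)$ is the Jacobian of $x\mapsto P(\tau_x\chi)$. We prove that there are a locally bounded function $\psi$ and a density $g_0$ of mass one such that:
\begin{enumerate}
\item[(i)] $\int\psi(x-y[g])\,g(x)\,dx=0$ for every density $g\in\mathcal E$;
\item[(ii)] $P(g_0)=0$ and $A(g_0)=I$;
\item[(iii)] $A(g)^Tv\cdot A(\chi)^Tv\ge0$ for all vectors $v$ and all densities $g,\chi$ with $P(g)=0$.
\end{enumerate}

We use the infinite-dimensional form of Rademacher's theorem~\cite[Ch.~6]{BL}. A Lipschitz map from an open subset of a separable Banach space to $\R^n$ is G\^ateaux differentiable outside a Haar null set. This is a Borel set all of whose translates are null for some Borel probability measure. After translating and restricting that measure, we may assume that it is carried by an arbitrarily small ball about $0$. For Lipschitz maps, G\^ateaux differentiability at a point gives the chain rule along differentiable curves through that point.

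\textit{A pull on a large ball.} Fix $R\ge4$. By \cref{conc}, we can choose $\theta$ and $\epsilon\le1/4$ so that $|Y(\tau_c\eta_\epsilon)-c|<1/4$ for all $|c|\le1$. Let $v$ be a unit vector. By \cref{lipschitz} and Fubini's theorem, there is a small $\xi\in E$ such that the curve $\phi_s=\tau_{sv}\eta_\epsilon+\xi$, $0\le s\le1$, lies in $\Omega$, satisfies $|Y(\phi_s)-sv|<1/3$, and consists of points of differentiability for almost every $s$.

The Lipschitz function $v\cdot Y(\phi_s)$ is larger at $s=1$ than at $s=0$, so its derivative is positive at one of these values of $s$. Let $a=Y(\phi_s)$ there, and define $\Lambda_v(\zeta)=DY(\phi_s)(\tau_a\zeta)$ for test functions $\zeta$ on $B_{R-2}$. This generalized function has three properties.
\begin{enumerate}
\item[(a)] $\Lambda_v(g)=0$ if $g\in\mathcal E$ is a density with $y[g]=0$. Indeed, consistency gives $Y(\phi_s+t\tau_ag)=a$ for a sequence of $t\downarrow0$.
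\item[(b)] $-c\cdot\Lambda_v(\partial_c\chi)\ge0$ for every density $\chi$ and vector $c$. Indeed, \cref{bloc} for a bloc of vanishing mass gives $c\cdot\Lambda_v(\tau_c\chi-\chi)\ge0$ for small $c$, and we let $c\to0$ along a ray.
\item[(c)] The inequality in (b) is strict for $c=v$ and $\chi=\eta$. It is strict for $\chi=\tau_{sv-a}\eta_\epsilon$ by the choice of $s$, and $\eta$ dominates a positive multiple of this density.
\end{enumerate}
By compactness of the unit sphere, some finite sum $\psi^R$ of the $\Lambda_v$ has $\Sym A^R(\eta)$ positive definite, where $P^R$ and $A^R$ refer to $\psi^R$. Then $\Sym A^R(\chi)$ is positive semidefinite for all densities $\chi$ on $B_{R-2}$, and positive definite when $\chi>0$ on $\overline B_1$.

\textit{The response formula.} Let $g$ and $\chi$ be densities such that $g$ and $g+\chi$ have connected supports, $g>0$ on $\overline B_1$, and $P^R(g)=0$. By \cref{holder}, the outcomes $y[g+t\chi]$ for $t\ge0$ lie in a ball $B_C$ determined by these supports. If $R$ is large enough in terms of the supports, then
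\[
H_t(a)=-P^R\big(\tau_{-a}(g+t\chi)\big)
\]
is defined on $B_C$, and by (a) it vanishes at $a=y[g+t\chi]$. Its Jacobian is $A^R(\tau_{-a}(g+t\chi))$, so it is monotone on $B_C$ and strictly monotone near $0$. For small $t$, the implicit function theorem gives a zero near $0$, and monotonicity excludes any other zero in $B_C$. Therefore
\begin{equation}
\label{response}
y[g+t\chi]=t\,A^R(g)^{-1}P^R(\chi)+o(t)\qquad(t\downarrow0).
\end{equation}

\textit{Removing the cutoff.} Fix a density $g_0$ of mass one and outcome $0$ that is positive exactly on an open ball containing $B_2$. Suppose that the support of a density $\chi$ is a ball containing that of $g_0$. The left side of \cref{response}, with $g=g_0$, does not involve $R$. Hence $A^R(g_0)^{-1}P^R(\chi)$ is independent of $R$ beyond a threshold determined by that ball. For large $r$, every test function supported in $B_r$ is a difference of two such densities with support $\overline B_{r+1}$. There is thus a generalized function $\psi$ on $\R^n$ that agrees on each ball with $A^R(g_0)^{-1}\psi^R$ for all large $R$. It satisfies (i) and (ii), and \cref{response} holds with $P$ and $A$ in place of $P^R$ and $A^R$.

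To prove (iii), take a density $g_1$ with outcome $0$ that is positive exactly on an open ball containing $\overline B_1$ and the supports of $g$ and $\chi$. Put $g'=g+\lambda g_1$ with $\lambda>0$, so that $P(g')=0$. \Cref{bloc,response} give $c\cdot A(g')^{-1}P(\tau_c\chi-\chi)\ge0$ for small $c$, and hence
\[
c\cdot A(g')^{-1}A(\chi)\,c\ge0
\]
for all $c$. Substituting $c=A(g')^Tv$ and letting $\lambda\to0$ gives (iii).

Taking $g=g_0$ in (iii) shows that every $\psi_\epsilon=\psi*\eta_\epsilon$ is monotone. Average the inequality $(x-z)\cdot\psi_\epsilon(z)\le(x-z)\cdot\psi_\epsilon(x)$ over $x$ with weight $\tau_b\eta$. This bounds $(b-z)\cdot\psi_\epsilon(z)$ from above, uniformly in $z\in B_r$ and $\epsilon\le1$. Letting $b$ range over the vertices of $[-r-1,r+1]^n$ bounds $\psi_\epsilon$ on $B_r$. Thus $\psi$ is a locally bounded function, and it is monotone on its Lebesgue points.

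Finally, suppose that $\psi=\nabla V$ with $V$ convex. Then (i) says that $y[f*\eta_\epsilon]$ minimizes $\sum_i(V*\eta_\epsilon)(x_i-y)$ over $y$. Letting $\epsilon\to0$ gives
\begin{equation}
\label{potential}
y[f]\in\argmax_y\;-\sum_iV(x_i-y)
\end{equation}
for every electorate.

\subsection{Separation of the issues}
\label{split}

Here we prove Result 1. Assume that the election has the three properties and that \cref{capture} fails for some electorate $f$ of $N$ citizens.

\textit{The pull grows slowly.} Let $M(r)$ be the essential supremum of $|\psi|$ on $B_r$, and fix $\lambda\in(0,1)$. Let $z\in B_r$ be a Lebesgue point with $\psi(z)\ne0$, and put $v=\psi(z)/|\psi(z)|$ and $x=4rv$. For all large $r$, our assumption gives $|y[f+\delta_x]|<\lambda r/2$. The same bound holds for $a=y[(f+\delta_x)*\eta_\epsilon]$ when $\epsilon$ is small. By (i),
\[
|\psi_\epsilon(x-a)|=\Big|\sum_i\psi_\epsilon(x_i-a)\Big|\le NM(\lambda r).
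\]
The vector $d=x-a-z$ satisfies $d\cdot v\ge2r$ and $|d|\le6r$, and monotonicity gives $d\cdot\psi_\epsilon(z)\le d\cdot\psi_\epsilon(x-a)$. Letting $\epsilon\to0$, we find $M(r)\le3NM(\lambda r)$ for all large $r$. Iteration bounds $M$ by a power with exponent $\ln(3N)/\ln(1/\lambda)$. Since $\lambda$ is arbitrary,
\begin{equation}
\label{slow}
M(r)=O(r^\sigma)\quad\text{for every }\sigma>0 .
\end{equation}

\textit{Distant blocs can balance any group.} By (ii), for each unit vector $v$ the function $v\cdot\psi$ has mean zero under $g_0$ and does not vanish almost everywhere on $\{g_0>0\}$. Hence
\[
\gamma=\min_{|v|=1}\int\max(v\cdot\psi,0)\,g_0>0 .
\]
Consider the bloc $\chi_{L,v}=\tau_{L^2v}\eta_L$, which has width $L$ and lies at distance $L^2$. For Lebesgue points $x$ in its support and $z$ in the support of $g_0$, we have $(x-z)/L^2=v+O(1/L)$. Monotonicity then gives $v\cdot\psi(x)\ge v\cdot\psi(z)-O(M(2L^2)/L)$. By \cref{slow}, uniformly in $v$,
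\[
v\cdot P(\chi_{L,v})\ge\gamma-o(1),\qquad\|A(\chi_{L,v})\|=O(M(2L^2)/L)=o(1).
\]
For large $L$, the convex hull of the vectors $P(\chi_{L,v})$ therefore contains $B_{\gamma/2}$. Given any density $\chi$, we can thus find a nonnegative combination $h_L$ of these blocs, with mass bounded in $L$, such that $P(\chi+h_L)=0$. Since $A(h_L)\to0$, the restriction $P(g)=0$ can be dropped from (iii).

Let $\mathcal C$ be the closure of the set of matrices $A(\chi)^T$, where $\chi$ ranges over densities. It is a closed convex cone, it contains $I$, and we have shown that
\begin{equation}
\label{pair}
Kv\cdot K'v\ge0\qquad\text{for all }K,K'\in\mathcal C\text{ and }v\in\R^n .
\end{equation}

\textit{Kernels are invariant.} Call a subspace \textit{invariant} if every member of $\mathcal C$ maps it into itself. Let $K\in\mathcal C$ and $Kv=0$. Applying \cref{pair} to $v+tz$, for small $t$ of either sign, gives $Kz\cdot K'v=0$ for all $z$. Thus every $K'$ maps $\ker K$ into the orthogonal complement of the range of $K$. Taking $K'=I$ and counting dimensions shows that this complement is $\ker K$ itself. Hence $\ker K$ is invariant.

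\textit{Complements are invariant.} Let $U$ be a proper nonzero invariant subspace, with orthogonal projection $\Pi$. Invariance says that $\nabla(v\cdot\psi)$ takes values in $U$ for $v\in U$, so $\Pi\psi(x)$ depends only on $\Pi x$. Let $g_L$ be the average of $\tau_zg_0$ over $z\in U^\perp$, weighted by a smooth bump of width $L$, and let $A_L=A(g_L)$. Then $\Pi A_L=\Pi A(g_0)=\Pi$. For $z\in U^\perp$, we have $|A_Lz|=O(M(2L)/L)\to0$. Since $\Sym A_L\ge0$, for $v\in U$ we also have
\[
(z\cdot A_Lv+v\cdot A_Lz)^2\le4\,(v\cdot A_Lv)(z\cdot A_Lz)\to0 .
\]
Together these give $A_L\to\Pi$. Hence $\Pi\in\mathcal C$, and its kernel $U^\perp$ is invariant. It follows that $\R^n$ is an orthogonal sum of minimal nonzero invariant subspaces.

\textit{Minimal subspaces are lines.} Let $U$ be one of these subspaces, of dimension $k$, and let $\mathcal C_U$ be the closure of the set of restrictions to $U$ of members of $\mathcal C$. The argument about kernels applies to $\mathcal C_U$, so by minimality its nonzero members are invertible. Choose $K_0$ in the relative interior of $\mathcal C_U$. For nonzero $K\in\mathcal C_U$ and a unit vector $v\in U$, the linear function $K'\mapsto Kv\cdot K'v$ is nonnegative on $\mathcal C_U$ and positive at $K$, so it is positive at $K_0$. By compactness, there is $c_1>0$ such that $Kv\cdot K_0v\ge c_1\|K\|$ for all such $K$ and $v$.

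Define $\Phi:U\to U$ by $\Phi(x)=\Pi P(\tau_{K_0x}\,g_0)$. Its Jacobian is $K^TK_0$ for some $K=K(x)\in\mathcal C_U$, with $K(0)=I$. Hence there is $c_2>0$ such that
\[
v\cdot D\Phi(x)\,v\ge c_2\dv\Phi(x)\ge0
\]
for all $x$ and all unit $v$ in $U$. Let $m(t)$ be the average of $v\cdot\Phi(tv)$ over these unit vectors. Then $m(0)=0$, $m'(0)>0$ and $m'\ge0$. By the divergence theorem, the average of $\dv\Phi(tv)$ is $m'(t)+(k-1)m(t)/t$. Therefore
\[
m'(t)\ge c_2(k-1)\,m(t)/t,
\]
and $m(t)\ge m(1)\,t^{c_2(k-1)}$ for $t\ge1$. This contradicts \cref{slow} unless $k=1$.

\textit{The utilities.} We now have an orthonormal basis in which $\psi(x)=\sum_\mu\psi_\mu(x_\mu)e_\mu$, with each $\psi_\mu$ nondecreasing. Write $\psi_\mu=V_\mu'$ with $V_\mu$ convex. Then \cref{potential} gives \cref{ibi} with $u_\mu(t)=-V_\mu(-t)$.

Since $y[\delta_0]=0$, each $V_\mu$ is minimized at $0$. Suppose that it were constant on $[-s,0]$ for some $s>0$. By (ii), $\psi_\mu$ takes both signs, so we can choose $T$ with $\psi_\mu>0$ on $[T-s,\infty)$. For every $N$, the function $NV_\mu(-t)+V_\mu(T-t)$ is then strictly decreasing for $t\le s$. This gives $y_\mu[N\delta_0+\delta_{Te_\mu}]\ge s$, contrary to respect for consensus. The same argument applies on the other side, so the peak of $u_\mu$ is unique.

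\textit{The converse.} The maximizers in \cref{ibi} form a compact interval. Its left endpoint is the least $t$ with $\sum_iu_\mu'(t-x_{i\mu})\le0$, where we use right derivatives. This endpoint is nondecreasing in each $x_{i\mu}$, which gives \cref{mono}. When two such intervals meet, the interval of the combined electorate is their intersection, which gives consistency. As consensus is approached, the objective divided by $N$ converges locally uniformly to $u_\mu$, so by concavity its maximizers converge to $0$. Finally, if $N|u_\mu'(\pm1)|$ exceeds the largest absolute slope of $u_\mu$, then $|y_\mu[N\delta_0+\delta_x]|\le1$ for all $x$.

\subsection{Majoritarian elections}
\label{med}

Under the assumptions of Result 2, the election is issue-by-issue by Result 1. Fix $\mu$, and let $V'_\pm$ be the one-sided derivatives of $V_\mu$. For $t>0$, the electorates $(N+1)\delta_0+N\delta_{\pm te_\mu}$ have outcome $0$. As $N\to\infty$, their optimality conditions give $V_-'(t)\le-V_-'(0)$ and $-V_+'(-t)\le V_+'(0)$. Combining these with convexity,
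\[
V_+'(0)\le V_-'(t)\le-V_-'(0)\le-V_+'(-t)\le V_+'(0).
\]
All of these are therefore equalities. Up to an additive constant, $V_\mu(t)$ is a positive multiple of $|t|$, and $y_\mu$ is a median.

\subsection{Isotropic elections}
\label{iso}

Here we prove Result 3. Suppose first that an isotropic election has the three properties. In \cref{pull} we may take $g_0=\eta_2$, whose outcome is $0$ by symmetry. \Cref{response} then shows that $\psi$ commutes with rotations and reflections. So does the smooth monotone map $\psi_\epsilon$, and hence $\psi_\epsilon(x)=w_\epsilon(|x|)x/|x|$ with $w_\epsilon,w_\epsilon'\ge0$.

Since $\psi$ is odd, any density $\chi$ is balanced by its image under $x\mapsto-x$: the density $g(x)=\chi(x)+\chi(-x)$ has $P(g)=0$ and $A(g)=2A(\chi)$. Thus (iii) applies to every pair of the symmetric matrices $D\psi_\epsilon(x)=A(\tau_x\eta_\epsilon)$. By \cref{jac}, the inequality in \cref{angle} holds with $\alpha=w_\epsilon'(s)$ and $\beta=w_\epsilon(s)/s$. With $\kappa=3+2\sqrt2$, this says that $s^{-1/\kappa}w_\epsilon(s)$ is nondecreasing and $s^{-\kappa}w_\epsilon(s)$ is nonincreasing.

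Letting $\epsilon\to0$ gives $\psi(x)=w(|x|)x/|x|$ almost everywhere, where $w$ has the same two properties. Such a $w$ is locally Lipschitz on $(0,\infty)$, and it is positive because $\psi\ne0$. This proves \cref{window}, and \cref{potential} applies with $V(x)=\int_0^{|x|}w$.

Conversely, let $w$ be as in Result 3. Then $w$ is strictly increasing and $w(0^+)=0$, so $V$ is $C^1$, strictly convex and coercive. The unique outcome in \cref{potential} defines an election that is isotropic, is consistent and respects consensus. The Hessian of $V$ is $O(1/|x|)$ near $0$ and hence locally integrable, so it is also the Hessian in the sense of generalized functions.

By \cref{jac,angle}, for almost every $x$ the matrix $D^2V(x)$ is positive definite and turns every vector by at most $45^\circ$. Both properties are preserved by sums and averages. For the smoothed election with potential $V*\eta_\epsilon$, they therefore hold for $H_i=D^2(V*\eta_\epsilon)(x_i-y)$ and for $H=\sum_iH_i$. Implicit differentiation gives $\partial y/\partial x_i=H^{-1}H_i$. Writing $c=Hv$,
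\[
c\cdot H^{-1}H_i\,c=H_iv\cdot Hv\ge0,
\]
because both vectors lie within $45^\circ$ of $v$. Integrating along a citizen's shift gives \cref{mono} for the smoothed election. Its outcomes converge to those of the original election as $\epsilon\to0$, so \cref{mono} holds there too.

Finally, any positive, continuous, strictly increasing $w$ is determined by its election up to a constant factor. Indeed, for a unit vector $v$, the electorate $N_1\delta_{-s_1v}+N_2\delta_{s_2v}$ has outcome $0$ exactly when $N_1w(s_1)=N_2w(s_2)$. This determines $w(s_1)/w(s_2)$ whenever it is rational, and then always by continuity. In particular, if such a $w$ violates \cref{window}, its election has negative representation. If the election commutes with dilations, then $w(\lambda s)$ is a constant multiple of $w(s)$ for every $\lambda>0$. Hence $w(s)\propto s^{p-1}$, and \cref{window} becomes $4-2\sqrt2\le p\le4+2\sqrt2$.

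\section{Supplementary Text}

\subsection{The Owen-Shapley election and the role of the assumptions}
\label{examples}

Consistency cannot be dropped from any of the three results. To recover the Owen-Shapley index, Siegenfeld and Bar-Yam~\cite{SB} take medians in a random orthonormal basis. The expected outcome,
\[
y[f]=n\,\mathbb E_v\big[v\,\median_i(v\cdot x_i)\big]
\]
with $v$ a uniform unit vector, is known as the projection median~\cite{DK,BBT}. It is isotropic and majoritarian. It has no negative representation, because a shift by $c$ moves each median in the direction of the sign of $v\cdot c$, if at all. Yet it is not a coordinatewise median. If it were, isotropy would make it one in every basis, and for citizens at $0$, $e_1$ and $e_2$ no point is a median along all of $e_1$, $e_2$ and $e_1+e_2$. By Result 2, this election is not consistent.

The election with $u(z)=-|z|$ is consistent and majoritarian, and the same three citizens show that it is not a coordinatewise median. Thus \cref{mono} cannot be dropped either.

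The second alternative in Result 1 is also needed. The election with $p=4$ has all three properties. With $N_1$ citizens at each of $\pm Te_2$ and $N_2$ at $e_1$, its first coordinate is positive for $T=0$ and tends to $0$ as $T\to\infty$. If \cref{ibi} held, $2N_1u_1(t)+N_2u_1(t-1)$ would be constant on an interval $(0,s)$ for each choice of $N_1/N_2$. Comparing two choices contradicts the uniqueness of the peak of $u_1$.

We have not determined whether respect for consensus can be weakened in Results 1 and 3, or which ways of breaking ties in \cref{ibi} are allowed.

\subsection{A brief review of related characterizations}
\label{review}

Consistency and a large-majority condition were used by Smith~\cite{Smith} and Young~\cite{Young} to characterize scoring rules over finitely many alternatives. Holzman~\cite{Holzman} and Foster and Vohra~\cite{FV} used consistency to characterize the mean and other minimizers of additive costs on trees. In statistics, the corresponding property is convexity of level sets, which under regularity conditions yields an estimating equation for scalar functionals~\cite{Steinwart}. The vector case is more delicate~\cite{FK}. The idea that consistency should produce a linear balance condition comes from this literature. In \cref{lipschitz,pull}, the regularity needed to carry it out in $\R^n$ is derived from \cref{mono}. The comparison with a global translation in \cref{along} is the device used in~\cite{SB} to relate instability to negative representation.

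Issue-by-issue rules have usually been derived from strategyproofness. Border and Jordan~\cite{BJ} did so for separable preferences, for which the axes are given in advance. Kim and Roush~\cite{KR} and Peters, van der Stel and Storcken~\cite{PSS} treated Euclidean preferences in the plane. The closest result to ours is that of Jia~\cite{Jia}: in every dimension, an anonymous, unanimous, translation-equivariant, strategyproof rule with bounded individual influence selects fixed order statistics in one orthonormal frame.

Adding the two incentive inequalities for a citizen at $x$ and at $x+c$, written with squared distances, shows that strategyproofness implies \cref{mono}; compare~\cite{Rochet}. The converse fails, as mean voting shows. Result 1 requires only \cref{mono}, and it replaces bounded influence by sublinear influence on a single electorate. In exchange, it assumes consistency and respect for consensus, which link different population sizes, whereas Jia's theorem holds at a fixed size. Neither theorem contains the other.

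El-Mhamdi \textit{et al.}~\cite{EFGH} showed that an anisotropic Hessian makes the geometric median manipulable, which is the deflection in \cref{rep} for $u(z)=-|z|$. Brady and Chambers~\cite{BC} characterized the geometric median using Maskin monotonicity, a different condition from \cref{mono}. The matrix fact behind \cref{angle}, that a product of positive matrices has a nonnegative symmetric part when their turning angles sum to at most $90^\circ$, goes back to Strang~\cite{Strang} and Gustafson~\cite{Gustafson}. The power growth used in \cref{split} is an elementary instance of the behavior of $\delta$-monotone maps studied by Kovalev~\cite{Kovalev}.

\end{document}
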